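# Local Minima of the Filar–Liu Functional, With and Without the Singular Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filar and Liu proved that, for a small perturbation parameter $\epsilon$, the Hamiltonian cycles of an $N$-node directed graph minimize the sum $L$ of the first two Blackwell coefficients over deterministic policies. We study the *local* minimizers of $L$ over the frequency space, with the home node recurrent. If waiting is allowed at every other node, then for all $\epsilon\in[0,1)$ each local minimizer is a mixture of simple cycles of one length or, for $\epsilon>0$ only, a policy that never chooses to go home. On any graph, such a mixture is a local minimizer at $\epsilon=0$ exactly when no single detour lengthens it by one step. For $0<\epsilon\le 6/(N(N+3))$, every such mixture of length at least three is a local minimizer. Thus on a strong tournament with waiting, the unperturbed local minimizers are exactly the Hamiltonian cycles, while a small perturbation makes every cycle through home a local minimizer.

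*Key words:* Markov decision process, Hamiltonian cycle, singular perturbation, local minimum.

## 1 Introduction

In 1996 Filar and Liu [9] expressed the Hamiltonian cycle problem through Blackwell's expansion [2]. Working in the perturbed Markov decision process of [8], they showed that Hamiltonian cycles (HC's for short) minimize the $(1,1)$-entry $L$ of the fundamental matrix over deterministic policies, provided that $\epsilon\ge0$ is small. They closed by suggesting numerical minimization over the frequency space, where they thought the case $\epsilon>0$ might be more tractable.

Later work on $L$ concerns global minima. Ejov, Filar and Nguyen [7] showed that $\epsilon\le1/N^2$ suffices for deterministic policies. Borkar, Ejov and Filar [4, 5] and Litvak and Ejov [11] treated doubly stochastic policies under a symmetric perturbation. At $\epsilon=0$, the bound $L\ge(N+1)/(2N)$ follows from the theorem of Aldous and Shepp [1]. Borkar and Miclo [6] differentiate a related functional near a HC, and [10] gives gradients of passage-time moments.

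A descent method, however, stops at local minima. We therefore ask: *what are the local minimizers of $L$, and what does the perturbation do to them?* We know of no earlier treatment of this question.

Our main result is that adding loops to the graph, which does not change its HC's, forces every local minimizer to have a constant unperturbed return time. This parallels Bomze's regularization [3] of the Motzkin–Straus program [13], where a diagonal term removes the local optima that do not correspond to cliques. We then find that the perturbation works against descent. Without it, a cycle can be improved by any detour that adds one step. With a small perturbation, every cycle through home of length at least three is a trap.

Section 2 fixes notation. Section 3 states the results and derives the main theorem from five lemmata. Section 4 supplies the longer proofs, and an example showing that the loops are needed when $\epsilon>0$.

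## 2 Preliminaries and Notation

Let $G$ be a directed graph on $\{1,\dots,N\}$ in which every node has an outgoing arc and the home node $1$ has no loop. We say that $G$ *allows waiting* if every other node has a loop. A *policy* $\pi$ chooses the arc $(i,j)$ at node $i$ with probability $\pi_{ij}$.

### 2.1 The Embedding and Its Frequency Space

Fix $\epsilon\in[0,1)$ and put $\beta=1-\epsilon$. In the process $\Gamma(\epsilon)$ of [8, 9], an arc chosen at node $1$ is always followed. An arc chosen elsewhere is followed with probability $\beta$, and otherwise the process moves to node $1$.

We consider only policies under which node $1$ is recurrent in $\Gamma(\epsilon)$. This is automatic when $\epsilon>0$. If $P$ is the transition matrix and $P^*$ its Cesàro limit, put
$$L(\pi)=[I-P+P^*]^{-1}(1,1),\qquad x_i=P^*(1,i),\qquad x_{ij}=x_i\pi_{ij}.$$
A node is *visited* if $x_i>0$, and an arc is *used* if $x_{ij}>0$. The vectors $(x_{ij})$ form the *frequency space*. Such a vector determines $\pi$ on the visited nodes, and hence determines $L$. Local minimizers and continuous paths always refer to this space. Small changes of $\pi$ on arcs between visited nodes change the frequencies smoothly.

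### 2.2 Return Times

All probabilities below refer to the **unperturbed** chain $X_0=1,X_1,\dots$ with transitions $\pi_{ij}$, stopped at its return time $\tau\in\{2,3,\dots,\infty\}$ to node $1$. The perturbation enters only through the weights $w_1=1$ and $w_t=\beta^{t-2}$ for $t\ge2$. Put
$$\mu=E\sum_{t=1}^{\tau}w_t,\qquad \nu=E\sum_{t=1}^{\tau}t\,w_t,\qquad K=\frac{2\nu}{\mu},\qquad F(n)=\sum_{t=1}^{n}(t-K)w_t .$$
Primes mark quantities belonging to a second policy $\pi'$. The number $K$ and the function $F$ always belong to $\pi$.

**Lemma 2.1** *We have $x_1=1/\mu$ and $L=\nu/\mu^2$. Moreover,*
$$\mu'^2(L'-L)=E'F(\tau)-EF(\tau)-L\,(\mu'-\mu)^2. \tag{1}$$

**Proof:** The first claim is the standard renewal computation (compare [5]). The return time $T$ in $\Gamma(\epsilon)$ satisfies $\Pr(T\ge t)=w_t\Pr(\tau\ge t)$. So $ET=\mu$ and $E[T(T+1)/2]=\nu$, and
$$[I-zP]^{-1}(1,1)=\frac1{1-Ez^T}=\frac1{\mu(1-z)}+\frac{\nu-\mu}{\mu^2}+O(1-z).$$
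By Blackwell's expansion the first coefficient is $x_1$, and the sum of the first two is $L$. For (1), expand $\nu'-L\mu'^2$ about $\mu$ and use $K=2L\mu$. □

In particular,
$$2L-1=\frac{\operatorname{Var}\tau+\mu}{\mu^2}\qquad\text{when }\epsilon=0. \tag{2}$$

### 2.3 Layered Policies and Ears

Call $\pi$ *layered of length $m$* if $\tau=m<\infty$ almost surely. By the Markov property, each visited node $j\ne1$ can then be visited at only one time $\ell(j)$, its *level*. So $\pi$ is a mixture of simple $m$-cycles through node $1$. When $m=N$ it is a single HC.

Let $D$ be the set of nodes visited by a layered policy. A *piece* is a walk of $r\ge1$ arcs from some $i\in D$ to some $j\in D$ with no interior node in $D$. Its *gain* is $r-\ell(j)+\ell(i)$, where node $1$ has level $0$ as a starting point and level $m$ as an end point. An *ear* is a piece, other than a loop, whose interior nodes are distinct. A *unit ear* is an ear of gain one. For a single cycle, it is a detour that replaces a segment by a path one arc longer.

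## 3 Main Results

**Theorem 3.1** *Let $G$ allow waiting and let $0\le\epsilon<1$. Every local minimizer of $L$ is layered or has $\tau=\infty$ almost surely. The second case requires $\epsilon>0$.*

The second case is the randomized form of the class $B$ of [9]. In both cases $L$ takes a value that it also takes at a deterministic policy. So, by [9], the global minimizers on a Hamiltonian graph remain its HC's when $\epsilon$ is small.

The next two theorems hold with or without waiting.

**Theorem 3.2** *Let $\epsilon=0$. A layered policy is a local minimizer if and only if it has no unit ear.*

**Theorem 3.3** *Let $m\ge3$ and $0<\epsilon\le6/(m(m+3))$. Every layered policy $\pi$ of length $m$ is a local minimizer. More strongly, there is $\eta>0$ such that $|x_1'-x_1|<\eta$ implies $L'\ge L$, with equality only if $\pi'$ is layered of length $m$.*

At $\epsilon=0$ the frequency space need not be compact, so a descending path could escape without meeting a local minimizer. Waiting ensures that descent to a cycle is always possible.

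**Theorem 3.4** *Let $G$ allow waiting and let $\epsilon=0$. Every policy is joined to a simple cycle through node $1$ having no unit ear, by a continuous path along which $L$ does not increase.*

A digraph is *semicomplete* if every two nodes are joined by at least one arc. Tournaments and complete digraphs are examples.

**Corollary 3.1** *Let $\epsilon=0$, and add loops at all nodes other than $1$.*

*(i) In a strongly connected semicomplete digraph, the local minimizers are exactly the HC's.*

*(ii) In such a digraph, and in any simple undirected graph of minimum degree at least $N/2+1$, every policy is joined to a HC by a continuous path along which $L$ does not increase.*

Compare this with $0<\epsilon\le1/N^2$, the range of [7]. By Theorem 3.3, the complete digraph then has
$$\sum_{m=3}^{N-1}\frac{(N-1)!}{(N-m)!}\sim(e-1)(N-1)!$$
non-Hamiltonian cycles from which no non-increasing path leads to a HC.

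**Corollary 3.2** *At $\epsilon=0$ it is coNP-complete to decide whether a given cycle is a local minimizer.*

**Proof:** A unit ear certifies that it is not. Given $G$ with $N\ge3$, attach at node $1$ a cycle of length $N-1$ whose other nodes are new. Its unit ears are exactly the HC's of $G$. □

We prove Theorem 3.1 by moving outward from home, one level at a time. The idea is that returning to a level by a longer route is always worse than waiting there.

For a visited node $j$, let $\tau_j$ be the hitting time of node $1$ from $j$, with $\tau_1=0$. The *type* of $j$ is the pair
$$h_j=E\sum_{t=1}^{\tau_j}\beta^{t-1},\qquad H_j=E\sum_{t=1}^{\tau_j}t\beta^{t-1}.$$
Node $1$ is the only node of type $(0,0)$. The other types are the unique solution of
$$h_j=1+\beta\sum_l\pi_{jl}h_l,\qquad H_j=h_j+\beta\sum_l\pi_{jl}H_l. \tag{3}$$
For $t\ge1$ define
$$\Phi_j(t)=EF(t+\tau_j)=F(t)+\beta^{t-1}\big[(t-K)h_j+H_j\big].$$
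Then
$$\Phi_j(t+1)-\Phi_j(t)=\beta^{t-1}\psi_j(t),\qquad \psi_j(t)=E\big[(t+1+\tau_j-K)\beta^{\tau_j};\ \tau_j<\infty\big]. \tag{4}$$
Both $\Phi_j$ and $\psi_j$ depend on $j$ only through its type. The function $\psi_j$ is affine, with slope $1-\epsilon h_j\ge0$. The slope is zero exactly when $\tau_j=\infty$ almost surely.

For visited $j\ne1$ let $p_t(j)=\Pr(X_t=j,\ t<\tau)$. Define the *weight* $n_j$ and the *mean age* $g_j$ by
$$n_j=\sum_{t\ge1}\beta^{t-1}p_t(j),\qquad n_jg_j=\sum_{t\ge1}t\beta^{t-1}p_t(j).$$
Thus
$$\mu=1+\sum_jn_j,\qquad \nu=\mu+\sum_jn_jg_j. \tag{5}$$

In Lemmata 3.1–3.5, $G$ allows waiting and $\pi$ is a local minimizer.

**Lemma 3.1** *At every visited $j\ne1$ we have $\psi_j(g_j)\ge0$, with equality if the loop at $j$ is used.*

**Proof:** Let $\pi'$ wait at $j$ with probability $s$ and otherwise follow $\pi$. Telescoping $\Phi_{X_t}(t)$ along a trajectory of $\pi'$ gives
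$$E'F(\tau)-EF(\tau)=s\sum_tp'_t(j)\big[\Phi_j(t+1)-\Phi_j(t)\big]=s\,n_j'\,\psi_j(g_j').$$
The last term of (1) is $O(s^2)$, so the inequality follows as $s\downarrow0$. If the loop is used, small negative $s$ is also allowed. □

Put $S_0=\{1\}$. Call $\pi$ *graded to depth $k$* if there are disjoint nonempty sets $S_1,\dots,S_k$, not containing node $1$, such that for $1\le i\le k$:

(a) $S_i$ is the set of heads of the used non-loop arcs leaving nodes of $S_{i-1}$;

(b) every used non-loop arc with head in $S_i$ starts in $S_{i-1}$;

(c) the nodes of $S_i$ have a common type and a common loop probability $\rho_i<1$.

The *frontier* $S$ is the set of heads of the used non-loop arcs leaving nodes of $S_k$. By (b), the chain cannot go back from $S$ to $S_1\cup\dots\cup S_k$. By (c), the time $t_1$ at which it reaches $S$ is independent of the node at which it arrives.

**Lemma 3.2** *If $\pi$ is graded to depth $k$, all nodes of its frontier have the same type $(h,H)$.*

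**Proof:** Let $(i,l)$ and $(i,l')$ be used non-loop arcs with $i\in S_k$. Move probability $s$ from the second to the first. This changes the law of $X_{t_1}$ affinely, and leaves the law of $t_1$ and the types in $S$ unchanged. So, for constants $c>0$ and $\tilde c$,
$$\mu'-\mu=cs(h_l-h_{l'}),\qquad \nu'-\nu=cs(H_l-H_{l'})+\tilde cs(h_l-h_{l'}).$$
The right side of (1) is therefore a linear term in $s$ minus $Lc^2(h_l-h_{l'})^2s^2$. It is nonnegative for small $s$ of both signs. Hence $h_l=h_{l'}$, and then $H_l=H_{l'}$.

If $k\ge1$, equations (3) determine this common type from $\rho_k$ and the type of $i$. By (c) it does not depend on $i$. □

Consequently $S=\{1\}$ or $1\notin S$. We write $\Phi$ and $\psi$ for the functions shared by the nodes of $S$. The next three lemmata are proved in Section 4.

**Lemma 3.3** *Let $\pi$ be graded to depth $k$, with $1\notin S$ and $\epsilon h<1$. Then consecutive visits to $S$ are almost surely one step apart. Moreover, $\psi(g_j)=0$ at every $j\in S$ that uses an arc into $S$.*

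**Lemma 3.4** *Under the same hypotheses, $\pi$ is graded to depth $k+1$, with $S_{k+1}=S$.*

**Lemma 3.5** *If $\pi$ is graded to depth $k$ and $S=\{1\}$, then $\rho_1=\dots=\rho_k=0$.*

**Proof of Theorem 3.1:** Every policy is graded to depth $0$. Take the largest depth $k\le N-1$ to which $\pi$ is graded. By Lemmata 3.2 and 3.4, either $\epsilon h=1$ or $S=\{1\}$. In the first case $\epsilon>0$ and $\tau=\infty$ almost surely. In the second, Lemma 3.5 gives $\tau=k+1$ almost surely. □

## 4 The Remaining Proofs

**Proof of Lemma 3.3:** Let $t_1<\dots<t_R$ be the times of the visits to $S$. Since $\epsilon h<1$, every node of $S$ can reach node $1$, so $R$ has geometric tails.

For $z$ near $1$, reweight the law of the trajectory by $z^R/Ez^R$. This is a Doob transform, and it is the law of the policy
$$\pi^z_{il}=\frac{\pi_{il}u_l}{\sum_{l'}\pi_{il'}u_{l'}},$$
where $u_1=1$ and, for $l\neq1$, $u_l$ is the expectation of $z^R$ from $l$, counting time zero. This policy uses the same arcs as $\pi$ and is smooth in $z$. Differentiating (1) at $z=1$ gives $\operatorname{Cov}(R,F(\tau))=0$.

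The Markov property gives $E[R\,F(\tau)]=E\sum_{r\le R}\Phi(t_r)$ and $EF(\tau)=E\Phi(t_1)$. Also, $R$ is independent of $t_1$. Hence
$$0=E\sum_{r\le R}\big[\Phi(t_r)-\Phi(t_1)\big]=E\sum_{r<R}(R-r)\big[\Phi(t_{r+1})-\Phi(t_r)\big].$$
For the chain started at $j\in S$, let $R_+$ be the number of later visits to $S$, and let $\xi$ be the time of the first of them. Apply the Markov property at each visit, then use (4) and the fact that $\psi$ is affine. We obtain
$$0=\sum_{j\in S}n_j\,E_j\Big[R_+\sum_{s=0}^{\xi-1}\beta^s\,\psi(g_j+s);\ R_+>0\Big]. \tag{6}$$
By Lemma 3.1, $\psi(g_j)\ge0$. Since $\psi$ is strictly increasing, $\psi(g_j+s)>0$ for $s\ge1$. So (6) forces $\xi=1$ and $\psi(g_j)=0$ whenever $R_+>0$. □

**Proof of Lemma 3.4:** Every visited node outside $S_0\cup\dots\cup S_k$ is reached through $S$. By (a) and Lemma 3.3, a used arc with head in $S$ therefore starts in $S_k\cup S$. It remains to show that $Q=(\beta\pi_{jl})_{j,l\in S}$ is a multiple of the identity. The common loop probability is then less than $1$, because $\epsilon h<1$.

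Assume $Q\ne0$, and let $S^+$ index the nonzero rows of $Q$. Put
$$\alpha_j=E[\beta^{t_1-1};X_{t_1}=j]>0,\qquad g_0=\frac{E[t_1\beta^{t_1-1}]}{E\beta^{t_1-1}},\qquad \theta_j=g_j-g_0\ge0.$$
Conditioning on the previous step gives, for $l\in S$,
$$n_l=\alpha_l+\sum_jn_jQ_{jl},\qquad n_l\theta_l=\sum_jn_j(\theta_j+1)Q_{jl}. \tag{7}$$
Define $\theta$ by $\psi(g_0+\theta)=0$. By Lemmata 3.1 and 3.3, $\theta_j\ge\theta$ on $S$, with equality on $S^+$. For $l\in S^+$, (7) now gives $n_l\theta=(1+\theta)(n_l-\alpha_l)$, that is, $n_l=(1+\theta)\alpha_l$. Substituting in the first equation of (7),
$$\sum_j\alpha_jQ_{jl}=\frac{\theta}{1+\theta}\,\alpha_l\qquad(l\in S^+). \tag{8}$$

Suppose $Q_{ll'}>0$ for some $l'\ne l$. Move a small probability from the arc $(l,l')$ to the loop $(l,l)$. Since $l$ and $l'$ have the same type, the solution of (3) does not change. Neither do $L$, $K$, $\alpha$, $g_0$ and $\theta$. A sufficiently close point with the same value as a local minimizer is itself a local minimizer. The new policy is graded by the same sets, so it too satisfies (8). But the left side of (8) at $l$ has increased, a contradiction.

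Thus $Q$ is diagonal. By (8), $Q_{ll}=\theta/(1+\theta)$ on $S^+$, so $\theta>0$. A node $l\in S\setminus S^+$ would have $\theta_l=0<\theta$ by (7). Hence $S^+=S$. □

**Proof of Lemma 3.5:** Here $\tau-1$ is the sum of $k$ independent geometric holding times. After reweighting by $\beta$ to the power of its value, the $i$-th has mean $s_i=1/(1-\beta\rho_i)\ge1$. For $j\in S_i$ it follows that
$$g_j=s_1+\dots+s_i,\qquad \frac{E[\tau_j\beta^{\tau_j}]}{E\beta^{\tau_j}}=s_i+\dots+s_k.$$
By (4) and Lemma 3.1,
$$1+s_i+\sum_{l=1}^ks_l\ge K,\qquad\text{with equality if }s_i>1.$$
Suppose some $s_i>1$. Then all the $s_l$ equal one number $s>1$, and $K=1+(k+1)s$.

The total weight of $S_i$ is $W_i=s(1-\epsilon s)^{i-1}$, which is non-increasing in $i$. With $W=\sum_iW_i$ we have $W\le ks$ and $\sum_iiW_i\le(k+1)W/2$. By (5),
$$K=2+\frac{2s\sum_iiW_i}{1+W}\le2+(k+1)s-\frac{(k+1)s}{1+ks}<1+(k+1)s,$$
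where the last step uses $s>1$. This is a contradiction. □

**Proof of Theorem 3.2:** Let $\pi$ be layered of length $m$. Then $K=m+1$ and $L=(m+1)/(2m)$. With $d=\tau-m$, identity (1) becomes
$$2\mu'^2(L'-L)=E'[d(d-1)]-\Big(1+\frac1m\Big)(E'd)^2. \tag{9}$$
A trajectory of $\pi'$ splits into pieces, and $d$ is the sum of their gains $d_1,d_2,\dots$

Suppose there is a unit ear, and enter it with a small probability. It ends at a higher level or at another node of the same level, so it is followed at most once. Then $d\in\{0,1\}$ and $E'd>0$, so (9) is negative.

Now suppose there is no unit ear, and let the frequencies of $\pi'$ tend to those of $\pi$. Then $E'd\to0$, and $\pi'\to\pi$ on $D$. The expected number of traversals of arcs not used by $\pi$ tends to zero. A piece of nonzero gain starts with such an arc, and all gains are at least $1-m$. Hence
$$U:=E'\sum_e|d_e|\to0.$$

We divide the pieces of nonzero gain into three kinds. Let $M$ count the loops at nodes of $D$, and let $M_1$ count the other pieces of gain one. Call the remaining pieces *costly*, and put $a=E'\sum_{e\text{ costly}}|d_e|\le U$.

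*Costly pieces.* Every node of $D$ is visited with probability at least some fixed $c>0$. Starting from any such node, the expected total absolute gain is therefore at most $U/c$, and its costly part is at most $a/c$. By the Markov property, the pairs $e<e'$ containing a costly piece contribute at most $2aU/c$ to $E'\sum_{e<e'}|d_ed_{e'}|$. A costly piece has $d_e(d_e-1)\ge|d_e|$. Expanding $d(d-1)$ gives
$$E'[d(d-1)]\ge(1-4U/c)\,a+E'[M(M-1)]. \tag{10}$$

*Loops.* Let $C$ be the random cycle followed by $\pi$. Put $\rho_v=\pi'_{vv}$ and $\rho(C)=\sum_{v\in C\setminus\{1\}}\rho_v$. Then $E'M=(1+o(1))E\rho(C)$. Counting only trajectories that follow a cycle of $\pi$ and wait exactly twice, and then applying Cauchy–Schwarz,
$$E'[M(M-1)]\ge(1-o(1))\,E\Big[\rho(C)^2+\sum_{v\in C\setminus\{1\}}\rho_v^2\Big]\ge(1-o(1))\frac m{m-1}(E'M)^2. \tag{11}$$

*Other pieces of gain one.* These have length at most $m+1$, so there are finitely many. None is an ear, so each contains a closed walk outside $D$. For one such piece, let $q$ be the product of the transition probabilities along that closed walk, and write the expected number of traversals of the piece as $bq$. Then $b\to0$, because the first arc is not used by $\pi$. Going round the closed walk twice gives a costly piece, so $bq^2\le a$. Thus $(bq)^2\le ba$, and
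$$(E'M_1)^2\le o(1)\,a. \tag{12}$$

Choose $\delta>0$ with $(1+\delta)(1+1/m)<m/(m-1)$. From $|E'd|\le E'M+E'M_1+a$ and (12),
$$(E'd)^2\le(1+\delta)(E'M)^2+o(1)\,a.$$
Together with (10) and (11), this makes (9) nonnegative near $\pi$. □

**Proof of Theorem 3.3:** We first show that $m<K<m+1$. We have
$$m+1-K=\frac{\sum_{t=1}^m(m+1-2t)w_t}{\sum_{t=1}^mw_t}.$$
Pair $t$ with $t'=m+1-t>t$. The pair contributes $(t'-t)(w_t-w_{t'})$, which lies between $0$ and $\epsilon(t'-t)^2$. The pair $(1,m)$ contributes a positive amount, since $m\ge3$. So the numerator lies in $(0,\ \epsilon m(m^2-1)/6]$.

The denominator is at least $m-\epsilon(m-1)(m-2)/2$. It exceeds the numerator, because
$$\epsilon\Big[\frac{m(m^2-1)}6+\frac{(m-1)(m-2)}2\Big]<\epsilon\,\frac{m^2(m+3)}6\le m.$$

Put $\gamma=\min(K-m,\ m+1-K)>0$. Then $t-K\ge\gamma$ for $t>m$, and $t-K\le-\gamma$ for $t\le m$. Hence
$$E'F(\tau)-F(m)\ge\gamma\Delta,\qquad\text{where }\ \Delta=E'\Big|\sum_{t\le\tau}w_t-\sum_{t\le m}w_t\Big|\ge|\mu'-\mu|.$$
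By (1),
$$\mu'^2(L'-L)\ge\Delta\,\big(\gamma-L|\mu'-\mu|\big).$$
Since $\mu'=1/x_1'$, the bracket is positive when $x_1'$ is close to $x_1$. Finally, $\Delta=0$ only if $\pi'$ is layered of length $m$. □

**Proof of Theorem 3.4:** We build a path $1=v_0,v_1,\dots,v_k$ with two properties. Each $v_i$ with $i<k$ uses at most its loop and the arc to $v_{i+1}$. Also, the chain cannot return from $v_k$ to $v_1,\dots,v_{k-1}$. We start with $k=0$ and alternate two deformations at $v=v_k$.

*Replacing returns by waiting* (omitted when $k=0$). The trajectory from $v$ consists of a geometric number of excursions back to $v$, followed by an independent final passage to node $1$. Let $c_\omega$ be the expected number of copies of the excursion $\omega$. The total duration of the excursions has mean $t=\sum c_\omega|\omega|$ and variance $t^2+\sum c_\omega|\omega|^2$.

Multiply $c_\omega$ by $z$ for every $\omega$ other than the loop, and raise the loop's coefficient so that $t$ stays fixed. As $z$ falls from $1$ to $0$, the mean is constant and the variance does not increase. By (2), neither does $L$.

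This deformation is realized by stationary policies. Let $r_l$ be the probability of reaching $v$ before node $1$ from $l$, and put $u_l=1-(1-z)r_l$. At nodes $i$ beyond $v$, use the probabilities $\pi_{il}u_l/u_i$. At $v$, take the non-loop arcs in proportion to $\pi_{vl}u_l$, and choose the loop probability as required. The factors $u$ telescope, so the final passage keeps its law and each non-loop $c_\omega$ is multiplied by $z$. Nodes with $u_i=0$ are no longer visited. The expected arc counts are affine in $z$, so the path is continuous.

*Choosing one arc.* Now $(\mu,\nu)$ and the expected arc counts are affine in the law of the non-loop arc taken at $v$. The function $\nu/\mu^2$ is quasi-concave, since the sets $\{\nu\ge c\mu^2\}$ with $c>0$ are convex. From any point of a segment it is therefore non-increasing toward at least one end. Shifting probability between two arcs at a time, we are left with a single arc $(v,v_{k+1})$.

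Eventually $v_{k+1}=1$, and we have a cycle with mean holding times $s_1,\dots,s_k\ge1$. By (2),
$$2L-1=\frac{1+\sum s_i^2}{(1+\sum s_i)^2}.$$
This does not increase if we first move the $s_i$ linearly to their average, and then lower their common value to $1$.

Finally, suppose the resulting $m$-cycle has a unit ear, and follow the ear with probability $p$. Then $2L-1=(m+2p-p^2)/(m+p)^2$, whose derivative is $-2p(m+1)/(m+p)^3\le0$. At $p=1$ we have an $(m+1)$-cycle. Repeat until no unit ear remains. □

**Proof of Corollary 3.1:** In a semicomplete digraph, an arc between two nodes of the same level is a unit ear. So a layered policy without unit ears is a single cycle. Also, a HC has no unit ear. By Theorems 3.1, 3.2 and 3.4, it now suffices to find a unit ear for every cycle $C=(c_0,c_1,\dots,c_m)$ with $c_0=c_m=1$ and $m<N$. Suppose there is none, and let $O$ be the set of the $n=N-m$ nodes outside $C$.

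*Semicomplete digraphs.* We use Moon's argument [12]. If $c_i\to u$ with $u\in O$, then $u\not\to c_{i+1}$, so $c_{i+1}\to u$. Thus each $u\in O$ either receives arcs from all of $C$ and sends none back, or does the reverse. Strong connectivity gives an arc $u\to u'$ from the first kind to the second. Then $c_0,u,u',c_2$ is a unit ear.

*Undirected graphs.* Adjacent nodes have a common neighbor, so $m\ge3$. No $u\in O$ has two consecutive neighbors on $C$. So $O$ induces a graph of minimum degree at least $n/2+1$, and $n\ge4$. By Williamson's theorem [14], any two nodes of such a graph are joined by paths of every length from $2$ to $n-1$. It is therefore enough to find distinct $u,u'\in O$ adjacent to $c_i,c_j$ respectively, with $3\le j-i\le n$.

If $m\le n$, node $1$ has at least $(n-m)/2+2\ge2$ neighbors in $O$, and we take $i=0$ and $j=m$.

If $m>n$, each node of $O$ has at least $(m-n)/2+2>2$ neighbors on $C$. The cyclic gaps between them are at least $2$ and sum to $m$, so each is at most $n-2$. Take distinct $u,u'\in O$ such that the first neighbor $c_i$ of $u$ comes no later than that of $u'$. The third neighbor of $u'$ has index at least $i+4$. By the gap bound, its first neighbor $c_j$ with $j\ge i+3$ has $j\le i+n$. □

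**Example 4.1** *Theorem 3.1 fails without waiting, for all sufficiently small $\epsilon>0$.*

Take the cycle $1\to a_1\to a_2\to a_3\to1$ together with arcs $a_i\to b_i\to a_i$ for $i=1,2,3$. The policies form the cube $[0,1]^3$. Let $t_i$ be the expected number of steps that the unperturbed chain spends on the $i$-th two-cycle. At $\epsilon=0$ we have $\mu=4+\sum t_i$, and (2) gives
$$2L-1=\frac{4+\sum(3t_i+t_i^2)}{\mu^2}\ge\frac13\Big(1+\frac{\mu-8}{\mu^2}\Big),$$
with equality when the $t_i$ are equal. So the symmetric policy with $E\tau=100$ has $L<0.7$, and is strictly better than every point of the compact set $\{E\tau=16\}$. Both facts persist for small $\epsilon>0$.

For such $\epsilon$, the function $L$ is continuous on the cube and attains its minimum over the closed set $\{16\le E\tau\le\infty\}$. The minimizer has $E\tau>16$. It also has $E\tau<\infty$, since otherwise $\tau=\infty$ almost surely and $L=(1+\epsilon+\epsilon^2)/(1+\epsilon)^2\ge3/4$. All the $a_i$ are then visited, so it is a local minimizer in the frequency space. It is not layered, because $E\tau>N$.

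## 5 Conclusions

Once waiting is allowed, randomization creates no new locally minimal values of $L$. Which cycles are local minimizers depends discontinuously on the perturbation. At $\epsilon=0$, lengthening a cycle by one step is neutral to first order and profitable to second order. A small $\epsilon>0$ adds a first-order cost that blocks this move for every cycle of length at least three. As far as local minima are concerned, the unperturbed process is thus the better one for the numerical program proposed in [9].

These results do not bound the running time of any descent method, and Corollary 3.2 shows that recognizing a local minimizer can itself be hard. We do not know whether Theorem 3.1 holds at $\epsilon=0$ for graphs that do not allow waiting.
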